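# Tight complexity of the random Barzilai–Borwein step size for mini-batch algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient descent; Mini batches; Barzilai–Borwein method; Variance reduction; Lower bounds

## Abstract

The random Barzilai–Borwein (RBB) rule recomputes the step size of a mini-batch algorithm at every iteration from a sampled secant. Yang, Wang, Zhang and Li (2018) combined it with mS2GD and stated a linear rate for the resulting method, mS2GD-RBB. We show that their theorem is false as stated and replace it by matching upper and lower bounds. For $n\ge\kappa$ components with condition number $\kappa$, the unmodified method needs $\Theta(n+n^{2/3}\kappa+\kappa^2)$ gradient evaluations to halve the expected squared gradient norm. Its stability threshold is a curvature batch size of $\kappa/2+O(1)$. When the damping of the step is chosen independently of that batch size, the complexity falls to $O((n+n^{2/3}\kappa)\ln(1/\epsilon))$. With a recursive gradient estimator it falls to $O((n+\kappa)\ln(1/\epsilon))$. The last two bounds are linear in $\kappa$, whereas the established guarantee for variance reduction with unclipped Barzilai–Borwein steps is $O((n+\kappa^2)\ln(1/\epsilon))$.

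## 1. Introduction

Stochastic gradient descent (Robbins and Monro, 1951) is the standard tool for minimizing an average of many loss functions. Variance-reduced methods such as SVRG (Johnson and Zhang, 2013), mS2GD (Konečný et al., 2016) and SARAH (Nguyen et al., 2017) solve strongly convex problems with $O((n+\kappa)\ln(1/\epsilon))$ gradient evaluations. They rely on a well-chosen constant step size.

The method of Barzilai and Borwein (1988) (BB) instead reads the step size from a secant. It is hard to control beyond quadratics, and Burdakov et al. (2019) gave a strongly convex function on which it cycles. Two remedies are common. (1) Modify or clip the step. Malitsky and Mishchenko (2020) and Zhou et al. (2024) limit its growth in the deterministic setting, and Jin et al. (2026) clip a stochastic BB step to an interval set by the smoothness constants. (2) Multiply the step by a fixed damping factor and leave it otherwise unchanged. This paper concerns the second remedy.

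Tan et al. (2016) computed a damped BB step once per epoch of SVRG, and Li et al. (2020) refined this scheme for SVRG and SARAH. Their worst-case guarantees are no better than $O((n+\kappa^2)\ln(1/\epsilon))$. Yang et al. (2018) introduced the RBB step, which is recomputed in every inner iteration. Yang et al. (2019) transferred it to SARAH, and Wang et al. (2023) studied further variants.

Theorem 1 of Yang et al. (2018) concerns mS2GD-RBB with gradient batch size $b_1$, curvature batch size $b_2$ and epoch length $m$. It states that the expected optimality gap contracts in each epoch by

$$\alpha_0=\frac{b_1b_2^2}{m(b_1b_2-4\kappa)}+\frac{2\kappa}{b_1b_2-4\kappa},\tag{1}$$

provided $b_1b_2>4\kappa$ and $\alpha_0<1$. The proof replaces the step size by its upper bound in the descent term, where a lower bound is needed. The two bounds differ by a factor $\kappa$, and Section 5 shows that the conclusion itself fails.

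Our contributions are the following.

- We prove that the last iterate of mS2GD-RBB contracts by $\exp(-\Omega(m/b_2))$ per epoch under explicit conditions on the batches (Theorem 1). Thus the dependence on $m/b_2$ is exponential, where (1) has a term of order $b_2/m$. The key is a potential in which consecutive secant curvatures cancel.
- We prove a matching lower bound over all choices of $b_1,b_2,m$ (Theorem 2), and we locate the stability threshold for $b_2$ to within an additive constant.
- We show that a recursive estimator removes the obstruction behind the lower bound. The RBB step then attains $O((n+\kappa)\ln(1/\epsilon))$ with batches of size one (Theorem 3).

Sections 2 and 3 describe the problem and the algorithm. Section 4 gives the upper bounds and Section 5 the lower bounds. Section 6 treats the recursive estimator, and Section 7 concludes. Proofs are collected in the Appendix.

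## 2. Problem statement and background

For $n\ge2$, consider

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w),$$

with minimizer $w_*$. For $S\subset\{1,\dots,n\}$, write $F_S=|S|^{-1}\sum_{i\in S}f_i$.

Batches are independent, uniformly random subsets of the prescribed size. If $|S|=b_1$ and the vectors $a_1,\dots,a_n$ have mean $\bar a$, the variance formula for sampling without replacement gives

$$\mathbb E\Big\|\frac1{b_1}\sum_{i\in S}a_i-\bar a\Big\|^2=\frac\nu n\sum_{i=1}^n\|a_i-\bar a\|^2\le\frac\nu n\sum_{i=1}^n\|a_i\|^2,\qquad \nu=\frac{n-b_1}{b_1(n-1)}\le\frac1{b_1}.\tag{2}$$

For $0<\epsilon\le1/2$, the output $\widetilde w_N$ of $N$ epochs is called *$\epsilon$-accurate* if

$$\mathbb E\|\nabla F(\widetilde w_N)\|^2\le\epsilon\,\|\nabla F(\widetilde w_0)\|^2.$$

Work is measured in component gradient evaluations.

## 3. The algorithm

### 3.1. Random Barzilai–Borwein step size

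Let $v_k=w_{k+1}-w_k$, let $S_2$ be a fresh batch of size $b_2$, and let $\gamma\in(0,1]$ be a damping factor. The RBB step is

$$\eta_{k+1}=\gamma\,\frac{\|v_k\|^2}{\langle v_k,\nabla F_{S_2}(w_{k+1})-\nabla F_{S_2}(w_k)\rangle}.\tag{3}$$

If $v_k=0$, we set $\eta_{k+1}=\eta_k$. The *original damping* of Yang et al. (2018) is $\gamma=1/b_2$. A free multiplier was introduced by Yang et al. (2019).

### 3.2. mS2GD

In an epoch that starts at $w_0$, mS2GD draws a batch $S_1$ of size $b_1$ and estimates $\nabla F(w_k)$ by

$$G_k=\nabla F_{S_1}(w_k)-\nabla F_{S_1}(w_0)+\nabla F(w_0).\tag{4}$$

### 3.3. mS2GD with random Barzilai–Borwein step size

> **Algorithm 1** (mS2GD-RBB)
>
> **Parameters:** $m,\ b_1,\ b_2,\ \gamma,\ \widetilde w_0,\ \eta_0$.
>
> For $s=1,2,\dots$:
>
> 1. Set $w_0=\widetilde w_{s-1}$ and compute $\nabla F(w_0)$.
> 2. For $k=0,\dots,m-1$: compute $G_k$ by (4), set $w_{k+1}=w_k-\eta_kG_k$, and compute $\eta_{k+1}$ by (3).
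> 3. Set $\widetilde w_s=w_m$.
> 4. *Option R (reset):* leave $\eta_0$ unchanged. *Option C (carry over):* set $\eta_0\leftarrow\eta_m$.

One epoch costs $W=n+2m(b_1+b_2)$.

**Remark.** Option R with $\gamma=1/b_2$ is the published pseudocode. Option C is the other natural implementation, and we treat both.

## 4. Convergence analysis

We use the setting of Yang et al. (2018). They impose strong convexity of the components in their Section 2 and use it in their proof.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

The following standard inequalities (Nesterov, 2004, Section 2.1) apply to each $f_i$, to each $F_S$, and to $F$.

**Lemma 1.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $y=\nabla f(w+v)-\nabla f(w)$. Then*

$$\mu\|v\|^2\le\langle v,y\rangle\le L\|v\|^2,\qquad \|y\|^2/L\le\langle v,y\rangle\le\|y\|^2/\mu,$$

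$$2\mu(f(w)-\min f)\le\|\nabla f(w)\|^2\le2L(f(w)-\min f).$$

Every RBB step therefore lies in $[\gamma/L,\gamma/\mu]$. Throughout, we take $\eta_0$ in this interval as well. One evaluation of (3) at any two distinct points supplies such a value.

Within an epoch, put $g_k=\nabla F(w_k)$, $\xi_k=G_k-g_k$ and $y_k=g_{k+1}-g_k$. Define

$$\theta=\gamma\kappa,\qquad \rho_k=\frac{\langle v_k,y_k\rangle}{\|v_k\|^2},\qquad r_k=\frac{\eta_k\rho_k}{\gamma},\qquad A_k=-\langle G_k,y_k\rangle=\gamma r_k\|G_k\|^2,$$

with $\rho_k=\gamma/\eta_k$ if $v_k=0$. The number $r_k\in[1/\kappa,\kappa]$ compares the curvature met in step $k$ with the curvature that determined $\eta_k$. A small $r_k$ means little progress, but it also tends to make the next step longer. The next lemma quantifies this compensation.

**Lemma 2.** *Let $0<\delta\le1/\kappa$ and $p_k=(\gamma/(\mu\eta_k))^\delta$. Then $1\le p_k\le\kappa^\delta$ and, for every $b_2\ge1$,*

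$$(1-\delta r_k)\,\mathbb E_{S_2}[p_{k+1}]\le e^{-\delta}p_k,$$

*where the expectation is over the batch that defines $\eta_{k+1}$.*

**Lemma 3.** *The estimator (4) satisfies*

$$\mathbb E\|\xi_k\|^2\le\nu\theta k\sum_{j<k}\mathbb EA_j\qquad\text{and}\qquad\mathbb E\|\xi_k\|^2\le2\nu\kappa\,\mathbb E\big[\|g_k\|^2+\|g_0\|^2\big].$$

**Proof.** Both lemmas are proved in Appendix A.1. □

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\theta=\gamma\kappa<2$. Put $\sigma=1-\theta/2$ and $\delta=\sigma\gamma/2$. Define $\alpha$ in either of the following cases.*

*(a) If $\delta m\le1$ and $11\nu\theta^2m^2\le\sigma^2$, let $\alpha=e^{-\delta m}$.*

*(b) If $128\nu\kappa^2\le\sigma^2$, let $\alpha=e^{-3\delta m/4}+22\nu\kappa^2/\sigma^2$.*

*Let $\chi=1$ for Option C and $\chi=\kappa^\delta<1.1$ for Option R. Then, for every $b_2\ge1$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(\widetilde w_s)\|^2\le1.1\,(\chi\alpha)^s\,\|\nabla F(\widetilde w_0)\|^2,$$

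$$\mathbb E[F(\widetilde w_s)]-F(w_*)\le1.1\,\kappa\,(\chi\alpha)^s\,[F(\widetilde w_0)-F(w_*)].$$

**Corollary 1.** *Take*

$$\gamma=1/\lceil\kappa\rceil,\qquad m=2\lceil\min\{n^{1/3},\kappa\}\rceil,\qquad b_1=\min\{n,44m^2\}.$$

*For Option R, suppose also that $2n\ge(\ln\kappa)^3$, which holds whenever $n\ge\kappa$. Then an $\epsilon$-accurate output is obtained with work*

$$O\big((n+n^{2/3}\kappa+b_2\kappa)\ln(1/\epsilon)\big).$$

**Proof.** The theorem and the corollary are proved in Appendix A.2. □

Three remarks are in order.

- For $n\ge\kappa$, the choice $b_2=\lceil\kappa\rceil$ gives the original method. Its complexity is $O((n+n^{2/3}\kappa+\kappa^2)\ln(1/\epsilon))$.
- With free damping we may take $b_2=1$ and obtain $O((n+n^{2/3}\kappa)\ln(1/\epsilon))$. For $\kappa\ge n^{2/3}$, this improves on $O((n+\kappa^2)\ln(1/\epsilon))$ by a factor of order $\kappa/n^{2/3}$.
- No argument based only on $\eta_k\in[\gamma/L,\gamma/\mu]$ can give Theorem 1. Such an argument also covers constant steps at the two endpoints. It therefore needs $\gamma\kappa<2$ and $\Omega(\kappa/\gamma)=\Omega(\kappa^2)$ inner iterations per halving. Corollary 1 uses $O(\kappa)$.

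## 5. Worst-case instances

Two instances show that these results are sharp. In both, $\mu=1$ and $L=\kappa$.

### 5.1. Insufficient damping

The first instance adapts the four-point cycle of Burdakov et al. (2019) to damped steps. All components equal the function $f:\mathbb R\to\mathbb R$ with

$$f'(x)=x+\frac1\gamma\max\{-1,\min\{1,x/x_c\}\},\qquad x_c=\frac1{\gamma(\kappa-1)}.\tag{5}$$

The slope of $f'$ is $\kappa$ on $(-x_c,x_c)$ and $1$ outside.

**Lemma 4.** *The following statements hold on (5) for all $b_1$ and $b_2$.*

*(a) Suppose $\kappa\ge2/\gamma+4$, and either Option C is used or $m$ is even. With $\eta_0=\gamma$ and a suitable $\widetilde w_0\ne0$, the iterates have period four and $|f'|$ never falls below its initial value.*

*(b) Suppose $\gamma\kappa\ge50$, Option R is used, and $m\ge3$ is odd. With $\eta_0=\gamma/\kappa$ and a suitable $\widetilde w_0\ne0$, we have $|f'(\widetilde w_s)|\ge0.9\,|f'(\widetilde w_0)|$ for all $s$.*

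**Proof.** See Appendix A.3. □

For the original damping, Theorem 1(b) gives linear convergence whenever $b_2>\kappa/2$ and $b_1,m$ are large enough. Lemma 4(a) gives a cycle whenever $b_2\le\kappa/2-2$ and $m$ is even, however large $b_1$ and $m$ are.

### 5.2. Secants dominated by noise

In the second instance the gradient noise points in directions of high curvature. The secant measures that curvature and returns a short step, although the error lies mostly in a flat direction.

Let $Z=\{z\in\mathbb R^n:\langle\mathbf 1,z\rangle=0\}$ and $u_i=e_i-\mathbf 1/n$. For $w=(x,z)\in\mathbb R\times Z$, define

$$f_i(x,z)=x^2+\frac\Lambda2\|z\|^2+\frac{\sqrt\Lambda}2\,x\langle u_i,z\rangle.\tag{6}$$

**Lemma 5.** *Let $8\le\Lambda\le\kappa/2$, $\gamma\Lambda\le1/2$ and $b_1\le n/2$. Put*

$$\tau=66\left[\Big(\frac{\gamma mb_1}{\Lambda^2}\Big)^{1/3}+\frac{\gamma m}n+\frac{\gamma m}\Lambda\right].$$

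*Then (6) satisfies Assumptions 1 and 2. Start Algorithm 1 at $\widetilde w_0=(1,0)$, with either option, any $b_2$ and any $\eta_0\in[\gamma/\kappa,\gamma]$. Relative to their initial values, both $\mathbb E\|\nabla F(\widetilde w_s)\|^2$ and $\mathbb E[F(\widetilde w_s)]-F(w_*)$ are at least*

$$\Big(\max\Big\{1-\tau,\ \frac{\gamma^2}{2\kappa^2n^2}\Big\}\Big)^s.$$

**Proof.** See Appendix A.4. □

### 5.3. The lower bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge800$, and fix $\gamma,b_1,b_2,m$ and either option. Suppose that $N$ epochs of Algorithm 1 give an $\epsilon$-accurate output for every problem with $n$ components satisfying Assumptions 1 and 2, every $\widetilde w_0$ and every $\eta_0\in[\gamma/L,\gamma/\mu]$.*

*(a) For any damping, $NW\ge c\,(n+\kappa\min\{n^{2/3},\kappa\})$.*

*(b) If $\gamma=1/b_2$ and $n\ge\kappa$, then $NW\ge c\,(n+n^{2/3}\kappa+\kappa^2)$.*

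*(c) If $\gamma=1/b_2$ and $\kappa\le n\le\kappa^3/(\ln\kappa)^2$, then $NW\ge c\,(n+n^{2/3}\kappa+\kappa^2)\ln(1/\epsilon)$.*

**Proof.** See Appendix A.5. □

For the original method, Corollary 1 is therefore tight at fixed accuracy for all $n\ge\kappa$. In the range (c) it is tight in $\epsilon$ as well. For free damping, it is tight at fixed accuracy when $\kappa\ge n^{2/3}$ or $\kappa\le n^{1/3}$.

### 5.4. Comparison with the original theorem

Take $\kappa=6$, $b_2=1$, $b_1=72\le n$ and $m=6$. Then (1) gives $\alpha_0=1/2$, but the method cycles by Lemma 4(a).

Adding the hypothesis $b_2\ge\kappa$ does not repair (1). Take a large integer $\kappa\le n$, together with $b_2=\kappa$, $b_1=12$ and $m=6\kappa$. Again $\alpha_0=1/2$. Lemma 5 with $\Lambda=\kappa/2$ shows that the true factor per epoch is at least $1-O(\kappa^{-2/3})$, even on a quadratic.

## 6. Discussion

The term $n^{2/3}\kappa$ arises because (4) adds fresh noise that grows with the distance from the start of the epoch. This suggests the recursive estimator of Nguyen et al. (2017):

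$$G_0=\nabla F(w_0),\qquad G_{k+1}=G_k+\nabla F_{S_1}(w_{k+1})-\nabla F_{S_1}(w_k).\tag{7}$$

Algorithm 1 with (7) in place of (4) is the method MB-SARAH-RBB of Yang et al. (2019). In our notation, they state the factor $1/(\gamma(m+1))$ under the condition $\nu\theta^2m\le1-\theta$. A factor $1/2$ then requires $mb_1=\Omega(\kappa\min\{n,\kappa\})$. Lemma 2 removes the coupling between $b_1$ and $m$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\theta=\gamma\kappa<2$, and put $\sigma=1-\theta/2$. With the estimator (7), either option, and any $b_1,b_2,m$,*

$$\mathbb E\|\nabla F(\widetilde w_s)\|^2\le\Big(3e^{-2\sigma\gamma m}+\frac{\nu\theta}\sigma\Big)^s\|\nabla F(\widetilde w_0)\|^2.$$

**Proof.** See Appendix A.6. □

For $\gamma=1/b_2$ and $b_2\ge\kappa$, the factor is at most $3e^{-m/b_2}+2\kappa/(b_1b_2)$. This has the form of (1), with an exponentially small first term. For $b_1=b_2=1$, $\gamma=1/(4\kappa)$ and $m=\lceil8\kappa\rceil$, the factor is at most $3e^{-7/2}+2/7<1/2$. The total work is then $O((n+\kappa)\ln(1/\epsilon))$, the same order as for SVRG with a tuned constant step.

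## 7. Conclusion

We determined the worst-case complexity and the stability threshold of mS2GD-RBB. The upper bounds rest on weighting the squared gradient norm by a small power of the inverse step size. This argument gives complexities linear in $\kappa$ without clipping or line search.

As in the original theorem, the parameters depend on $\kappa$. One case remains open: for the estimator (4) with free damping and $n^{1/3}\ll\kappa\ll n^{2/3}$, the work per halving lies between $\Omega(n+\kappa^2)$ and $O(n^{2/3}\kappa)$.

## Appendix

In arguments about a single epoch, expectations are conditional on the history before that epoch.

### A.1. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The bounds on $p_k$ follow from $\eta_k\in[\gamma/L,\gamma/\mu]$. By (3), $\mathbb E_{S_2}[\gamma/\eta_{k+1}]=\rho_k$, and our conventions make this true for $v_k=0$ too. Since $\delta\le1$, Jensen's inequality gives

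$$\mathbb E_{S_2}[p_{k+1}]\le(\rho_k/\mu)^\delta=p_kr_k^\delta.$$

Moreover $1-\delta r_k\ge0$. Since $r-\ln r\ge1$ for all $r>0$,

$$(1-\delta r_k)\,r_k^\delta\le e^{-\delta(r_k-\ln r_k)}\le e^{-\delta}.$$

The form of $G_k$ was not used. □

**Proof of Lemma 3.** Applying Lemma 1 to each component gives

$$\frac1n\sum_i\|\nabla f_i(w_{j+1})-\nabla f_i(w_j)\|^2\le L\langle v_j,y_j\rangle=L\eta_jA_j\le\theta A_j.\tag{8}$$

By (2),

$$\mathbb E\|\xi_k\|^2\le\frac\nu n\sum_i\mathbb E\|\nabla f_i(w_k)-\nabla f_i(w_0)\|^2.$$

Write each difference as a sum of $k$ increments. The Cauchy–Schwarz inequality and (8) then give the first bound. The second follows from Lemma 1, because

$$\frac1n\sum_i\|\nabla f_i(w_k)-\nabla f_i(w_0)\|^2\le L\langle w_k-w_0,g_k-g_0\rangle\le\kappa\|g_k-g_0\|^2\le2\kappa\big(\|g_k\|^2+\|g_0\|^2\big).\qquad\square$$

### A.2. Proofs of Theorem 1 and Corollary 1

Absorbing the accumulated variance with $b_1$ of order $m^2$ is familiar from nonconvex SVRG (Reddi et al., 2016). Here we apply that idea to the squared gradient norm, weighted as in Lemma 2.

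**Proof of Theorem 1.** We have $\delta\kappa=\sigma(1-\sigma)\le1/4$. Hence Lemma 2 applies, and $\kappa^\delta\le e^{1/(4e)}<1.1$.

Lemma 1 gives $\|y_k\|^2\le\theta A_k$. Using Young's inequality,

$$\begin{aligned}\|g_{k+1}\|^2&=\|g_k\|^2-2A_k-2\langle\xi_k,y_k\rangle+\|y_k\|^2\\&\le\|g_k\|^2-2\sigma A_k+2\sqrt{\theta A_k}\,\|\xi_k\|\\&\le\|g_k\|^2-\frac{3\sigma}2A_k+\frac{2\theta}\sigma\|\xi_k\|^2.\end{aligned}$$

Since $\|G_k\|^2\ge\frac12\|g_k\|^2-\|\xi_k\|^2$ and $\gamma r_k\le\theta$, we have $\sigma A_k\ge\delta r_k\|g_k\|^2-\sigma\theta\|\xi_k\|^2$. As $\sigma\le1$, every sample path satisfies

$$\|g_{k+1}\|^2\le(1-\delta r_k)\|g_k\|^2-\frac\sigma2A_k+\frac{3\theta}\sigma\|\xi_k\|^2.$$

All quantities in this inequality are determined before the batch for $\eta_{k+1}$ is drawn. Multiply by $p_{k+1}\in[1,1.1]$, take expectations and apply Lemma 2. With $U_k=\mathbb E[p_k\|g_k\|^2]$, we obtain

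$$U_{k+1}\le e^{-\delta}U_k-\frac\sigma2\mathbb EA_k+\frac{4\theta}\sigma\mathbb E\|\xi_k\|^2.\tag{9}$$

*Case (a).* Multiply (9) by $e^{\delta(k+1)}\in[1,e]$ and sum over $k<m$. The first bound of Lemma 3 and $\sum_{k<m}k\le m^2/2$ give

$$e^{\delta m}U_m\le U_0-\Big(\frac\sigma2-\frac{2e\nu\theta^2m^2}\sigma\Big)\sum_{k<m}\mathbb EA_k\le U_0,$$

because $4e<11$.

*Case (b).* Put $\lambda=16\nu\kappa^2/\sigma^2\le1/8$. Since $\delta\le1/4$, we have $e^{-\delta}\le1-7\delta/8$. The second bound of Lemma 3 and $p_k\ge1$ turn (9) into

$$U_{k+1}\le e^{-\delta}U_k+\lambda\delta(U_k+U_0)\le(1-3\delta/4)U_k+\lambda\delta U_0.$$

Therefore $U_m\le(e^{-3\delta m/4}+4\lambda/3)U_0$.

In both cases $U_m\le\alpha U_0$. The first weight of the next epoch equals $p_m$ under Option C, and it is at most $\kappa^\delta p_m$ under Option R. Iterating over epochs and using $1\le p_k\le1.1$ proves the gradient bound. The bound on function values follows from Lemma 1. □

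**Proof of Corollary 1.** Here $\theta\le1$, $\sigma\ge1/2$ and $\gamma/4\le\delta\le\gamma/2$. Hence $\delta m\le1$. Either $\nu=0$ or $\nu\le1/(44m^2)$, so case (a) applies.

Under Option R, we have $\ln\kappa\le\min\{(2n)^{1/3},\kappa\}\le3m/4$. The extra hypothesis holds for $n\ge\kappa$, because $(\ln\kappa)^3/\kappa\le27/e^3<2$. For either option, then, $\chi\alpha\le e^{-\delta m/4}$.

Thus $N=O((\kappa/m)\ln(1/\epsilon))$ epochs suffice. Since $mb_1=O(m^3)=O(n)$, each epoch costs $O(n+mb_2)$. Finally, $n\kappa/m\le n+n^{2/3}\kappa$. □

### A.3. Proof of Lemma 4

The components are identical, so the iteration is deterministic. It is also symmetric under $x\mapsto-x$. For $\beta\in[0,1.1]$, put

$$a=1-(1-\gamma)\beta,\qquad q=a+\beta=1+\gamma\beta,$$

$$\Phi(\beta)=a-\frac{\gamma q(1+\gamma a)}{2+\gamma q}=(1-\gamma)q-\beta+\frac{\gamma q^2}{2+\gamma q}.$$

Note that $\Phi(\beta)<a$.

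Suppose that $\beta\ge x_c$ and $\Phi(\beta)\ge x_c$. A step of size $\gamma$ takes $\beta$ to $-a$. The secant slope between these points is $(q+2/\gamma)/q$, so the next step takes $-a$ to $-\Phi(\beta)$. The last two points lie on the same piece of slope one, so the following step size is again $\gamma$. Each such pair of steps therefore maps the magnitude $\beta$ to $\Phi(\beta)$ and reverses the sign.

Since $\Phi(0)>0$ and $\Phi(1)<1$, there is a fixed point $\beta_*\in(0,1)$. At this point $0<a\le\min\{1,q\}$, so $(1+\gamma a)/(2+\gamma q)\le2/3$. The fixed-point equation gives

$$2\beta_*\ge\Big(1-\frac{2\gamma}3\Big)q\ge\frac{1+\gamma\beta_*}{1+2\gamma},\qquad\text{and hence}\qquad\beta_*\ge\frac1{2+3\gamma}\ge\frac15.$$

In both parts we take $\widetilde w_0=\beta_*$.

*(a)* The hypothesis gives $x_c\le1/(2+3\gamma)\le\beta_*$. The iterates are $\beta_*,-a,-\beta_*,a,\beta_*,\dots$, with $a>\beta_*$. For even $m$, resetting the step to $\gamma$ changes nothing.

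*(b)* Differentiation gives $\Phi'(\beta)=-(1-\gamma)^2-4\gamma/(2+\gamma q)^2$. The convex function $\gamma+4/(2+\gamma)^2$ is at most $13/9$ on $[0,1]$. Since $q\ge1$, it follows that $|\Phi'|\le1-\gamma/2$. Hence $\Phi$ maps

$$J=\{\beta:|\beta-\beta_*|\le0.1\}\subset[0.1,1.1]\qquad\text{into}\qquad J'=\{\beta:|\beta-\beta_*|\le0.1-\gamma/20\}.$$

Also $x_c\le1/49<0.1$.

Suppose an epoch starts with magnitude $\beta\in J'$. Its first step reduces the magnitude by $(1+\gamma\beta)/\kappa\le\gamma/20$. The new point has the same sign and has magnitude in $J$, so the next step size is $\gamma$. The remaining steps apply $\Phi$ exactly $(m-1)/2\ge1$ times, and the epoch ends with magnitude in $J'$.

By induction, $|\widetilde w_s|\ge\beta_*-0.1$ for all $s$. Since $f'(\beta_*)\ge1$, the claim follows. □

### A.4. Proof of Lemma 5

We have $\|u_i\|\le1$ and $\sqrt\Lambda\,|x|\,\|z\|\le x^2+\Lambda\|z\|^2/4$. Therefore

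$$x^2+\tfrac34\Lambda\|z\|^2\le\langle w,\nabla^2f_i\,w\rangle\le3x^2+\tfrac54\Lambda\|z\|^2.\tag{10}$$

This verifies the assumptions. Since $F=x^2+\Lambda\|z\|^2/2$, both relative errors are at least $\mathbb E\|\widetilde w_s\|^2$, which we now bound from below.

Write $b=b_1$, $\zeta=2\sqrt\Lambda\,z$ and $\bar u=\mathbf 1_{S_1}/b-\mathbf 1/n$. The two blocks of (4) are

$$G_k^x=2x_k+\tfrac14\langle\bar u,\zeta_k-\zeta_0\rangle,\qquad G_k^z=\tfrac{\sqrt\Lambda}2\big(\zeta_k+(x_k-x_0)\bar u\big).$$

Let $\mathcal F_k$ be the history just before the batch for $G_k$ is drawn. It determines $w_k$ and $\eta_k$.

*Step 1: a cone.* Let $\mathcal K=\{w:x>0,\ \|\zeta\|\le x\}$, and suppose $w_0\in\mathcal K$. By homogeneity we may take $x_0=1$. Put $D_k=1-x_k$. Let $T$ be the first $k\le m$ with $D_k>1/3$, and let $T=m$ if there is none.

We claim that, for $k<T$,

$$0\le D_{k+1}-D_k\le\tfrac52\eta_k\qquad\text{and}\qquad\|\zeta_{k+1}\|\le x_{k+1}.\tag{11}$$

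By induction, $x_k\in[2/3,1]$ and $\|\zeta_k\|\le x_k$. Thus $0<G_k^x\le5/2$, which gives the first part. Since $\eta_k\Lambda\le1/2$ and $\Lambda\ge8$,

$$\|\zeta_{k+1}\|\le(1-\eta_k\Lambda)x_k+\eta_k\Lambda D_k\le x_k-\eta_k\Lambda/3\le x_k-\tfrac52\eta_k\le x_{k+1}.$$

*Step 2: the noise rarely cancels.* For every fixed $\omega\in\mathbb R^n$,

$$\mathbb P\big(\|\mathbf 1_{S_1}-\omega\|^2<b/8\big)\le8/n.\tag{12}$$

To see this, suppose the event is nonempty and fix a set $S'$ in it. By the triangle inequality, every $S_1$ in the event satisfies

$$X:=|S_1\setminus S'|=\tfrac12\|\mathbf 1_{S_1}-\mathbf 1_{S'}\|^2<b/4.$$

The variable $X$ is hypergeometric, with mean $b(n-b)/n\ge b/2$ and variance $(\mathbb EX)^2/(n-1)$. Chebyshev's inequality bounds the probability by $4/(n-1)\le8/n$.

*Step 3: the steps are short.* Fix $t>0$ and work on the event $\{k<T,\ D_k\ge t\}\in\mathcal F_k$. Apply (12) with $\omega=b(\zeta_k/D_k+\mathbf 1/n)$. With conditional probability at least $1-8/n$, we have $\|G_k^z\|^2\ge\Lambda t^2/(32b)$. In that case (10) gives, for every $S_2$,

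$$\eta_{k+1}\le\frac{4\gamma}{3\Lambda}\Big(1+\frac{(G_k^x)^2}{\|G_k^z\|^2}\Big)\le\frac{4\gamma}{3\Lambda}\Big(1+\frac{200b}{\Lambda t^2}\Big).$$

In all cases $\eta_{k+1}\le\gamma$. Hence

$$\mathbb E[\eta_{k+1}\mid\mathcal F_k]\le\gamma\Big(\frac8n+\frac4{3\Lambda}+\frac{800b}{3\Lambda^2t^2}\Big).\tag{13}$$

*Step 4: progress in one epoch.* By (11), the increment that first brings $D_k$ to at least $t$, and the increment after it, are each at most $5\gamma/2$. Therefore

$$D_T\le t+5\gamma+\frac52\sum_{k<m}\eta_{k+1}\,\mathbb 1\{k<T,\ D_k\ge t\}.$$

Let $h=(\gamma mb/\Lambda^2)^{1/3}$ and $t=10h$. Since $\gamma\Lambda\le1$, we have $\gamma\le h$. By (13),

$$\mathbb ED_T\le\Big(15+\frac{20}3\Big)h+\frac{20\gamma m}n+\frac{10\gamma m}{3\Lambda}\le\frac\tau3.$$

Define $\psi(w)=x^2\,\mathbb 1\{w\in\mathcal K\}$. If $D_T\le1/3$, then $T=m$, $w_m\in\mathcal K$ and $\psi(w_m)\ge1-2D_T$. Otherwise $1-3D_T<0$. In either case, $\psi(w_m)\ge1-3D_T$.

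It follows that $\mathbb E\psi(w_m)\ge(1-\tau)\psi(w_0)$. This inequality is trivial for $w_0\notin\mathcal K$. For $\tau\le1$, iterating over epochs gives $\mathbb E\|\widetilde w_s\|^2\ge(1-\tau)^s$.

*Step 5: the noise floor.* Now let $w_0$ be arbitrary. We have $\|\bar u\|^2=1/b-1/n\ge1/n$. By (2), $\mathbb E\langle\bar u,z\rangle^2=\|\bar u\|^2\|z\|^2/(n-1)$ for $z\in Z$. As $\Lambda\ge8$, these facts give

$$\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\ge\|w_k-w_0\|^2/n^2.$$

Since $\xi_{m-1}$ has conditional mean zero and $\gamma/\kappa\le\eta_{m-1}\le1/(2\Lambda)$,

$$\mathbb E[\|w_m\|^2\mid\mathcal F_{m-1}]\ge\frac14\|w_{m-1}\|^2+\frac{\gamma^2}{\kappa^2n^2}\|w_{m-1}-w_0\|^2\ge\frac{\gamma^2}{2\kappa^2n^2}\|w_0\|^2.$$

Iterating over epochs proves the remaining bound. □

### A.5. Proof of Theorem 2

Rescale so that $\mu=1$, and put $\ell=\ln(1/\epsilon)\ge\ln2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We use $1-t\ge e^{-2t}$ for $t\in[0,1/2]$. Since $N\ge1$, we always have $NW\ge W\ge n$.

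First consider Option R with $m=1$. Taking $f_i=x^2/2$ and $\eta_0=\gamma/\kappa$ forces $(1-\gamma/\kappa)^{2N}\le\epsilon$. Thus $NW\ge n\kappa\ell/4$, which implies all three claims.

In every other case, Lemma 4 forces $\gamma\kappa<50$. Taking $f_i=x^2/2$ and $\eta_0=\gamma$ forces $(1-\gamma)^{2mN}\le\epsilon$. Hence $mN\ge\kappa\ell/200$, and

$$NW\ge c(b_1+b_2)\kappa\ell.\tag{14}$$

If $b_1>n/2$, this again implies all three claims. In (b) and (c) we have $b_2>\kappa/50$, so (14) also supplies the term $\kappa^2\ell$.

Now let $b_1\le n/2$, and apply Lemma 5 with $\Lambda=\kappa/100$. Put $M=b_2\kappa\min\{n,\kappa\}$. Since $mb_1\le W$ and $m\le W/b_2$,

$$\tau\le C\Big(\frac{W^{1/3}}\kappa+\frac WM\Big).$$

If $\tau\le1/2$, then $2\tau N\ge\ell$. Using $W^{1/3}\le W/n^{2/3}$, we obtain

$$NW\ge c\min\{n^{2/3}\kappa,M\}\,\ell.\tag{15}$$

If $\tau>1/2$, then

$$W\ge c\min\{\kappa^3,M\}.\tag{16}$$

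*(a)* This follows from (15) and (16), because $M\ge\kappa\min\{n^{2/3},\kappa\}$.

*(b)* Here $M\ge\kappa^3/50$, so $NW\ge c\min\{n^{2/3}\kappa,\kappa^3\}$. If $n^{2/3}\kappa>\kappa^3$, then $n^{2/3}\kappa<n\le NW$. Together with (14), this proves (b).

*(c)* In this range, $n\le n^{2/3}\kappa\le\kappa^3/\ln\kappa$. If $\tau\le1/2$, then (14) and (15) suffice.

If $\tau>1/2$, use $\gamma=1/b_2\ge1/n$ and $\kappa\le n$ in the second bound of Lemma 5. This gives $n^{-7N}\le\epsilon$, so $N\ge\ell/(21\ln\kappa)$. By (16),

$$NW\ge c\,\kappa^3\ell/\ln\kappa\ge c\,n^{2/3}\kappa\ell.$$

Together with (14), this proves (c). □

### A.6. Proof of Theorem 3

The one-step decrease of $\|G_k\|^2$ and the martingale decomposition below follow Nguyen et al. (2017). The new ingredient is Lemma 2.

For the analysis, define $G_m$ by one more application of (7). Condition on the history through $w_{k+1}$, before the batches for $\eta_{k+1}$ and $G_{k+1}$ are drawn. Put $\hat y_k=G_{k+1}-G_k$. Inequality (8) holds for any estimator. Together with Jensen's inequality and (2), it gives, conditionally,

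$$\mathbb E\hat y_k=y_k,\qquad\mathbb E\|\hat y_k\|^2\le\theta A_k,\qquad\mathbb E\|\hat y_k-y_k\|^2\le\nu\theta A_k.$$

Set $\delta=2\sigma\gamma$, so that $\delta\kappa=\theta(2-\theta)\le1$. Under the same conditioning,

$$\mathbb E\|G_{k+1}\|^2\le\|G_k\|^2-2\sigma A_k=(1-\delta r_k)\|G_k\|^2.\tag{17}$$

The two batches are independent, so Lemma 2 gives

$$\mathbb E[p_{k+1}\|G_{k+1}\|^2]\le e^{-\delta}\,\mathbb E[p_k\|G_k\|^2].$$

Since $1\le p_k\le\kappa^{1/\kappa}<3/2$, we obtain $\mathbb E\|G_m\|^2\le\frac32e^{-\delta m}\|g_0\|^2$.

Summing (17) gives $2\sigma\sum_{k<m}\mathbb EA_k\le\|g_0\|^2$. The error $G_m-g_m=\sum_{k<m}(\hat y_k-y_k)$ is a sum of martingale differences, so

$$\mathbb E\|G_m-g_m\|^2\le\nu\theta\sum_{k<m}\mathbb EA_k\le\frac{\nu\theta}{2\sigma}\|g_0\|^2.$$

The inequality $\|g_m\|^2\le2\|G_m\|^2+2\|G_m-g_m\|^2$ now gives the stated factor for one epoch, for any $\eta_0\in[\gamma/L,\gamma/\mu]$. Iterating over epochs completes the proof. □

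## References

Barzilai, J., Borwein, J.M., 1988. Two-point step size gradient methods. IMA J. Numer. Anal. 8 (1), 141–148.

Burdakov, O., Dai, Y.-H., Huang, N., 2019. Stabilized Barzilai–Borwein method. arXiv:1907.06409.

Jin, C., Xu, S., Xie, B., Zhou, K., Jia, F., Cheng, J., Zeng, T., 2026. Adaptive Bregman proximal stochastic gradient with a stabilized Barzilai–Borwein step size. arXiv:2608.12009.

Johnson, R., Zhang, T., 2013. Accelerating stochastic gradient descent using predictive variance reduction. In: Advances in Neural Information Processing Systems, pp. 315–323.

Konečný, J., Liu, J., Richtárik, P., Takáč, M., 2016. Mini-batch semi-stochastic gradient descent in the proximal setting. IEEE J. Sel. Top. Signal Process. 10 (2), 242–255.

Li, B., Wang, L., Giannakis, G.B., 2020. Almost tune-free variance reduction. In: International Conference on Machine Learning. arXiv:1908.09345.

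Malitsky, Y., Mishchenko, K., 2020. Adaptive gradient descent without descent. In: International Conference on Machine Learning.

Nesterov, Y., 2004. Introductory Lectures on Convex Optimization: A Basic Course. Kluwer Academic.

Nguyen, L.M., Liu, J., Scheinberg, K., Takáč, M., 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In: International Conference on Machine Learning.

Reddi, S.J., Sra, S., Póczos, B., Smola, A.J., 2016. Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. In: Advances in Neural Information Processing Systems.

Robbins, H., Monro, S., 1951. A stochastic approximation method. Ann. Math. Statist. 22 (3), 400–407.

Tan, C., Ma, S., Dai, Y.-H., Qian, Y., 2016. Barzilai–Borwein step size for stochastic gradient descent. In: Advances in Neural Information Processing Systems, pp. 685–693.

Wang, J., Yang, Y., Peng, Z., 2023. Accelerating stochastic recursive and semi-stochastic gradient methods with adaptive Barzilai–Borwein step sizes. arXiv:2307.13930.

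Yang, Z., Chen, Z., Wang, C., 2019. Accelerating mini-batch SARAH by step size rules. arXiv:1906.08496.

Yang, Z., Wang, C., Zhang, Z., Li, J., 2018. Random Barzilai–Borwein step size for mini-batch algorithms. Eng. Appl. Artif. Intell. 72, 124–135.

Zhou, D., Ma, S., Yang, J., 2024. AdaBB: Adaptive Barzilai–Borwein method for convex optimization. arXiv:2401.08024.
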